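# An inertial subgradient extragradient algorithm with the optimal number of projections for monotone variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many projections onto the feasible set $C$ are needed to solve a monotone variational inequality to accuracy $\varepsilon$ in the dual gap. The operator is assumed monotone on the whole space, Lipschitz up to an additive constant, and bounded by $G$ on $C$. The set lies within distance $D$ of the starting point. The answer depends on a length $\ell$ over which supporting half-spaces approximate $C$ to accuracy $\varepsilon/(4G)$. We give an inertial algorithm that makes $O(1+D/\ell)$ projections onto $C$ and otherwise projects only onto half-spaces. This is $O(\varepsilon^{-1})$ for arbitrary sets, $O(\varepsilon^{-1/s})$ for sets that are smooth of order $s\in(1,2]$, and $O(\varepsilon^{-1/2})$ when a ball rolls freely inside $C$. The number of operator evaluations keeps its usual order, up to an additive $O(D/\ell)$ and, if $\ell$ is unknown, a logarithmic factor. In infinite dimensions we prove matching lower bounds for all randomized algorithms that access $C$ only through its projection. These hold even for a known affine operator with Lipschitz constant at most $G/D$.

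**Keywords:** variational inequality, subgradient extragradient method, inertial extrapolation, projection complexity, smooth convex set

**MSC:** 47J20, 65K15, 90C33, 90C60

## 1 Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set with metric projection $P_C$, and $A:H\to H$ a monotone operator. The variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0\quad\text{for all }y\in C. \tag{1}$$

For an $L$-Lipschitz operator and $\mu\in(0,1/L)$, the classical method is due to Korpelevich [1].

**Algorithm 1.1.** (*Extragradient method*)

$$w_n=P_C(x_n-\mu Ax_n),\qquad x_{n+1}=P_C(x_n-\mu Aw_n).$$

Computing $P_C$ is itself an optimization problem and may dominate the cost. Censor, Gibali and Reich [2] showed that a supporting half-space can take the place of $C$ in the second step.

**Algorithm 1.2.** (*Subgradient extragradient method*)

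$$\begin{cases}w_n=P_C(x_n-\mu Ax_n),\\ Q_n=\{x:\langle x_n-\mu Ax_n-w_n,\,x-w_n\rangle\le0\},\\ x_{n+1}=P_{Q_n}(x_n-\mu Aw_n).\end{cases}$$

Other schemes with one projection per iteration appear in [3, 4]; see the survey [5]. Jolaoso, Taiwo, Alakoya and Mewomo [6] combined Algorithm 1.2 with inertia, viscosity and a line search, and also treated fixed point constraints. They single out the reduction of the number of projections as a main goal of this line of work. Yet each trial of their line search needs a new projection onto $C$.

For bounded $C$, accuracy is commonly measured by the dual gap

$$\operatorname{Gap}(x)=\sup_{y\in C}\langle Ay,x-y\rangle .$$

We call $x\in C$ an *$\varepsilon$-solution* if $\operatorname{Gap}(x)\le\varepsilon$. For continuous $A$, the $0$-solutions are exactly the solutions of (1). If $C$ lies within distance $D$ of $x_0$, the averaged extragradient method finds an $\varepsilon$-solution in $O(LD^2/\varepsilon)$ iterations [7]. In high dimension this number of evaluations of $A$ cannot be improved [7, 8]. Each of the methods above projects onto $C$ at least once per iteration, so the saving per iteration is at most a factor of two.

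Larger savings are known in neighbouring settings. The closest result is that of Thekumparampil, Jain, Netrapalli and Oh [9]. They minimize a nonsmooth convex function with $O(\varepsilon^{-1})$ projections and $O(\varepsilon^{-2})$ subgradients. Sliding methods [10, 11] evaluate a smooth gradient term less often than the rest of an operator. Smooth constraints have been exploited through the gradient of a constraint function [12, 13, 14] or through a gauge [15]. In particular, [13] obtains $O(\varepsilon^{-1/2})$ gradient evaluations for smooth constrained minimization. The last four papers need access to $C$ of a different kind from $P_C$. This leaves the following question.

*How many projections onto $C$ does a monotone variational inequality require, and when can one half-space serve for many iterations?*

We answer it in terms of a geometric quantity, the flatness length $\ell_C(\eta)$ of Definition 2.1. Suppose that $A$ is monotone and $L$-Lipschitz on $H$, and that $\|A\|\le G$ on $C$. Theorem 3.6 produces an $\varepsilon$-solution with $O(1+D/\ell)$ projections, where $\ell=\ell_C(\varepsilon/(4G))$. For small $\varepsilon$ this gives the following orders.

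| Feasible set | Projections onto $C$ |
|---|---|
| arbitrary | $GD/\varepsilon$ |
| $(s,h)$-smooth, $1<s\le2$ | $D\,(hG/\varepsilon)^{1/s}$ |
| a ball of radius $r$ rolls freely inside | $D\sqrt{G/(r\varepsilon)}$ |

If $G\le LD$, the number of evaluations stays $O(1+LD^2/\varepsilon)$, multiplied by a logarithm when $\ell$ is unknown.

Theorem 3.10 shows that, in infinite dimensions and for $G\le LD$, no randomized algorithm that learns $C$ only through $P_C$ does better by more than an absolute constant. In the last two rows this is proved for $h\ge45D^{1-s}$ and $r\le D/5$. Thus, for general sets, the half-space technique can save only a constant factor, while for smooth sets it saves a power of $1/\varepsilon$. To our knowledge, the upper bounds for smooth sets and the lower bounds are new.

Several ingredients come from earlier work. The inner loop follows the sliding idea [10, 11], and its stepsize test follows [16, 17]. The outer loop is related to the accelerated primal-dual method [18] and to Blackwell's approachability argument [19] with predictions [20]. The lower bound uses a randomly rotated chain, as in [21]. The main new step is an outward push in the inertial extrapolation, analysed in Lemma 3.5.

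## 2 Preliminaries

In this section $C$ is nonempty, closed, convex and bounded. We write $d(x,C)$ for the distance to $C$ and $\sigma_C(e)=\sup_{y\in C}\langle e,y\rangle$ for its support function. Recall that

$$d(x,C)=\max\Big\{0,\ \sup_{\|e\|=1}\big(\langle e,x\rangle-\sigma_C(e)\big)\Big\}. \tag{2}$$

A *supporting pair* $(p,\nu)$ consists of a point $p\in C$ and a unit vector $\nu$ such that

$$C\subset Q(p,\nu):=\{x:\langle\nu,x-p\rangle\le0\}.$$

The projection onto $Q(p,\nu)$ is $x\mapsto x-\max\{0,\langle\nu,x-p\rangle\}\nu$.

**Definition 2.1.** For $\eta>0$, the *flatness length* $\ell_C(\eta)$ is the largest $\ell$ such that

$$d(x,C)\le\eta\Big(1+\frac{\|x-p\|^2}{\ell^2}\Big) \tag{3}$$

for every supporting pair $(p,\nu)$ and every $x\in Q(p,\nu)$.

**Definition 2.2.** Let $s\in(1,2]$ and $h,r>0$.

1. $C$ is *$(s,h)$-smooth* if $d(x,C)\le h\|x-p\|^s$ for every supporting pair and every $x\in Q(p,\nu)$.
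2. *A ball of radius $r$ rolls freely inside $C$* if the closed ball $B(p-r\nu,r)$ lies in $C$ for every supporting pair.

**Lemma 2.3.**

(i) *If $\operatorname{diam}C\le2D$, then $2\eta\le\ell_C(\eta)\le2\sqrt{\eta(2D+\eta)}$.*

(ii) *If $C$ is $(s,h)$-smooth, then $\ell_C(\eta)\ge(\eta/h)^{1/s}$.*

(iii) *If a ball of radius $r$ rolls freely inside $C$, then $C$ is $(2,\frac1{2r})$-smooth, and so $\ell_C(\eta)\ge\sqrt{2r\eta}$.*

(iv) *Both properties in Definition 2.2 pass from a set $K$ to every closed bounded sum $K+Z$ with $Z$ nonempty and convex.*

*Proof.* Put $t=\|x-p\|$.

(i) We have $d(x,C)\le t\le\eta+t^2/(4\eta)$, which gives the lower bound. For the upper bound, apply (3) to $x=p-t\nu$ with $t=\ell^2/(2\eta)$, and use $d(x,C)\ge t-2D$.

(ii) Use $(t/\ell)^s\le1+(t/\ell)^2$ with $\ell^s=\eta/h$.

(iii) For $x\in Q(p,\nu)$ we have $\|x-p+r\nu\|^2\le t^2+r^2$. Hence $d(x,C)\le t^2/(2r)$.

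(iv) Let $(p'+z,\nu)$ support $K+Z$, with $p'\in K$ and $z\in Z$. Then $(p',\nu)$ supports $K$, and $K+z\subset K+Z$. $\square$

The next lemma says that $B(p-\rho\nu,\rho)$ lies within distance $\eta$ of $C$.

**Lemma 2.4.** *Let $\rho>0$ and $\ell_C(\eta)^2\ge8\rho\eta$. For every supporting pair and every unit vector $e$,*

$$\langle e,p-\rho\nu\rangle-\sigma_C(e)\le\eta-\rho.$$

*Proof.* The point $x=p+2\rho(e-\nu)$ belongs to $Q(p,\nu)$, and $\|x-p\|^2=8\rho^2(1-\langle e,\nu\rangle)$. By (2) and (3),

$$\langle e,p\rangle+2\rho(1-\langle e,\nu\rangle)-\sigma_C(e)\le\eta+\rho(1-\langle e,\nu\rangle).$$

Rearranging gives the claim. $\square$

**Lemma 2.5.** *Let $C=\{\varphi\le0\}$, where $\varphi:H\to\mathbb R$ is convex and differentiable. Suppose that*

$$\varphi(x)\le\varphi(p)+\langle\nabla\varphi(p),x-p\rangle+\Lambda\|x-p\|^s\quad\text{for all }x,p,$$

*and that $\|\nabla\varphi\|\ge\gamma>0$ on $\{\varphi=0\}$. Then $C$ is $(s,\Lambda/\gamma)$-smooth.*

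*Proof.* The gradient condition forces $\varphi$ to take negative values. So the supporting pairs are $(p,\nabla\varphi(p)/\|\nabla\varphi(p)\|)$ with $\varphi(p)=0$. Therefore $\varphi(x)\le\Lambda\|x-p\|^s$ on $Q(p,\nu)$. If $x\notin C$ and $q=P_Cx$, convexity gives $\varphi(x)\ge\langle\nabla\varphi(q),x-q\rangle\ge\gamma\,d(x,C)$. $\square$

**Lemma 2.6.** *Let $H=Y\times\mathbb R$, $s\in(1,2]$, $R>0$, and*

$$K_{s,R}=\{(y,\tau):\|y\|^s+|\tau-R|^s\le R^s\}.$$

*This set contains $0$ and is $(s,9R^{1-s})$-smooth. Its points satisfy $\|y\|\le R$, $0\le\tau\le2R$ and $\|y\|^s\le2R^{s-1}\tau$.*

*Proof.* In any Hilbert space,

$$\|a+b\|^s\le\|a\|^s+s\|a\|^{s-2}\langle a,b\rangle+6\|b\|^s, \tag{4}$$

where the middle term is $0$ if $a=0$. For $\|b\|<\|a\|$ this follows from the concavity of $t\mapsto t^{s/2}$. Otherwise use $\|a+b\|^s\le4\|b\|^s$ and $s\|a\|^{s-1}\|b\|\le2\|b\|^s$.

Let $\varphi(y,\tau)=\|y\|^s+|\tau-R|^s-R^s$. By (4), Lemma 2.5 applies with $\Lambda=9\ge6\cdot2^{1-s/2}$. At a zero of $\varphi$, the vector $a=(y,\tau-R)$ satisfies $\|a\|\le R$ and $\langle\nabla\varphi,a\rangle=sR^s$. So we may take $\gamma=R^{s-1}$. The last claim follows from $|R-\tau|^s\ge R^s-sR^{s-1}\tau$, and the others are immediate. $\square$

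Finally, we recall the basic extragradient estimate [7].

**Lemma 2.7.** *Let $Q$ be nonempty, closed and convex, $F:H\to H$, $\mu>0$ and $q\in H$. Put $w=P_Q(q-\mu Fq)$ and $q^+=P_Q(q-\mu Fw)$. For all $y\in Q$,*

$$2\mu\langle Fw,w-y\rangle\le\|q-y\|^2-\|q^+-y\|^2+\mu^2\|Fw-Fq\|^2-\|w-q\|^2.$$

*Proof.* The characterization of $P_Q$ gives

$$2\mu\langle Fw,q^+-y\rangle\le\|q-y\|^2-\|q^+-y\|^2-\|q^+-q\|^2,$$

$$2\mu\langle Fq,w-q^+\rangle\le\|q-q^+\|^2-\|w-q^+\|^2-\|w-q\|^2.$$

Add these and use $2\mu\langle Fw-Fq,w-q^+\rangle\le\mu^2\|Fw-Fq\|^2+\|w-q^+\|^2$. $\square$

## 3 Main results

Fix $\varepsilon>0$. We make the following assumptions.

- **(C1)** $C$ is nonempty, closed and convex. A point $x_0\notin C$ and a number $D$ with $C\subset B(x_0,D)$ are known.
- **(C2)** $A$ is monotone on $H$, and $\|Ax-Ay\|\le L\|x-y\|+M$ for all $x,y\in H$. The constants $L,M\ge0$ need not be known.
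- **(C3)** A number $G>0$ with $\|Ay\|\le G$ for all $y\in C$ is known.

The condition $x_0\notin C$ is harmless: if $C\subset B(x',D')$, take $x_0$ at distance $2D'$ from $x'$ and $D=3D'$. Lipschitz operators have $M=0$, and bounded selections of multivalued monotone operators have $L=0$.

**Algorithm 3.1.** The input is an integer $N\ge1$.

**Step 0:** Put

$$c=\frac{24D^2}{\varepsilon N(N+1)},\qquad a_k=ck,\qquad\rho=8Gc,\qquad\lambda=\frac{\varepsilon}{D^2}.$$

Set $z_0=v_0=u_1=x_0$ and $k=1$.

**Step 1:** Compute $P_Cu_k$. If $u_k\notin C$, set

$$p_k=P_Cu_k,\qquad\nu_k=\frac{u_k-p_k}{\|u_k-p_k\|}.$$

Otherwise keep $(p_k,\nu_k)=(p_{k-1},\nu_{k-1})$. Let $Q_k=Q(p_k,\nu_k)$.

**Step 2:** Put $F_kx=Ax+(x-z_{k-1})/a_k$, $T=\lceil2a_k\lambda\rceil+2$, $\mu=a_k/T$ and $q_0=v_{k-1}$. For $t=1,\dots,T$ compute

$$w_t=P_{Q_k}(q_{t-1}-\mu F_kq_{t-1}),\qquad q_t=P_{Q_k}(q_{t-1}-\mu F_kw_t).$$

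If the inequality

$$\mu^2\|F_kw_t-F_kq_{t-1}\|^2\le\|w_t-q_{t-1}\|^2+\mu\varepsilon/6 \tag{5}$$

fails for some $t$, double $\lambda$ and repeat Step 2. Otherwise set $z_k=\frac1T\sum_{t=1}^Tw_t$ and $v_k=q_T$.

**Step 3:** Compute

$$u_{k+1}=z_k+\frac{k}{k+1}(z_k-z_{k-1})+\frac{k}{k+1}(u_k-p_k+\rho\nu_k). \tag{6}$$

If $k<N$, increase $k$ by one and go to Step 1.

**Step 4:** Return $\bar x=\frac{2}{N(N+1)}\sum_{k=1}^Nkz_k$ and $\hat x=P_C\bar x$.

**Remark 3.2.** Step 1 is well defined because $u_1\notin C$. The algorithm makes exactly $N+1$ projections onto $C$, none of them in the stepsize search, and it stores a fixed number of vectors. In (6), the second term is an inertial extrapolation and the third is the outward push. The points $z_k$ may be far from $C$; only their average will be shown to be nearly feasible.

Throughout, we write

$$W_k=\sum_{i=1}^ka_i,\quad W=W_N=\frac{12D^2}{\varepsilon},\quad\Delta_k=\|z_k-z_{k-1}\|,\quad S=\sum_{k=1}^N\Delta_k^2,$$

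$$\Theta=\max\Big\{1,\ \frac{LD^2}{\varepsilon},\ \frac{6M^2D^2}{\varepsilon^2}\Big\}.$$

**Lemma 3.3.** *Algorithm 3.1 terminates after at most $204\,\Theta+6N$ evaluations of $A$. The same bound holds for the number of projections onto half-spaces.*

*Proof.* Let $\lambda_*=\Theta\varepsilon/D^2$. We have $\mu\le1/(2\lambda+2/a_k)$. By (C2), the left side of (5) is at most

$$2\mu^2(L+1/a_k)^2\|w_t-q_{t-1}\|^2+2\mu^2M^2.$$

So (5) holds whenever $\lambda\ge\lambda_*$, and hence $\lambda\le2\lambda_*$ throughout.

One pass through Step 2 costs at most $2T\le4a_k\lambda+6$ evaluations. The accepted passes therefore cost at most $8\lambda_*W+6N=96\Theta+6N$. A rejected pass costs at most $4W\lambda+6\le54\lambda D^2/\varepsilon$. The rejected values of $\lambda$ double each time and stay below $\lambda_*$, so these passes cost at most $108\Theta$ in total. $\square$

**Lemma 3.4.** *For every $y\in C$,*

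$$2W\langle Ay,\bar x-y\rangle+S\le4D^2. \tag{7}$$

*Proof.* Since $y\in Q_k$, we may sum Lemma 2.7 over the accepted pass of Step 2. By (5),

$$2\mu\sum_{t=1}^T\langle F_kw_t,w_t-y\rangle\le\|v_{k-1}-y\|^2-\|v_k-y\|^2+a_k\varepsilon/6.$$

Monotonicity gives $\langle Aw_t,w_t-y\rangle\ge\langle Ay,w_t-y\rangle$. Also,

$$2\langle w_t-z_{k-1},w_t-y\rangle=\|w_t-z_{k-1}\|^2+\|w_t-y\|^2-\|z_{k-1}-y\|^2.$$

Using $\mu T=a_k$ and the convexity of the squared norm, we obtain

$$2a_k\langle Ay,z_k-y\rangle+\Delta_k^2+\|z_k-y\|^2+\|v_k-y\|^2\le\|z_{k-1}-y\|^2+\|v_{k-1}-y\|^2+\frac{a_k\varepsilon}6.$$

Now sum over $k$. Since $W\bar x=\sum a_kz_k$ and $2\|x_0-y\|^2+W\varepsilon/6\le4D^2$, this gives (7). $\square$

The next lemma is the core of the analysis. It uses only Steps 1 and 3 and the inclusions $z_k\in Q_k$.

**Lemma 3.5.** *If $\eta>0$ and $\ell_C(\eta)^2\ge8\rho\eta$, then*

$$d(\bar x,C)\le\eta+\frac{4D^2+S}{4GW}. \tag{8}$$

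*Proof.* Put $r_k=a_{k+1}(u_{k+1}-z_k)$, so that $r_0=0$. By (6),

$$r_k=a_k(u_k-p_k+\rho\nu_k)+a_k(z_k-z_{k-1}). \tag{9}$$

Since $r_{k-1}=a_k(u_k-z_{k-1})$, this also reads

$$r_k=r_{k-1}+a_k(z_k-p_k+\rho\nu_k). \tag{10}$$

We show by induction that

$$\|r_k\|\le\beta_k:=\rho W_k+\frac c\rho\Big(8D^2+2\sum_{i=1}^k\Delta_i^2\Big). \tag{11}$$

This is clear for $k=0$. For $k\ge1$ there are two cases.

**Case A:** $u_k\notin C$. By (9), $r_k=\alpha\nu_k+a_k(z_k-z_{k-1})$ for some $\alpha>0$. Since $z_k\in Q_k$, (10) and the induction hypothesis give

$$\langle\nu_k,r_k\rangle\le\beta:=\beta_{k-1}+\rho a_k.$$

Expanding $\|r_k-\alpha\nu_k\|^2=a_k^2\Delta_k^2$, we get

$$\|r_k\|^2\le a_k^2\Delta_k^2+2\alpha\beta-\alpha^2\le a_k^2\Delta_k^2+\beta^2.$$

Moreover $\beta\ge\rho W_k\ge\rho ck^2/2$. Hence

$$\|r_k\|\le\beta+\frac{a_k^2\Delta_k^2}{2\beta}\le\beta+\frac c\rho\Delta_k^2\le\beta_k.$$

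**Case B:** $u_k\in C$. Then $k\ge2$ and $\|u_k-p_k\|\le2D$. By (9) and Young's inequality,

$$\|r_k\|\le ck(\rho+2D+\Delta_k)\le c\rho\Big(k+\frac{k^2}4\Big)+\frac c\rho(2D+\Delta_k)^2\le\beta_k.$$

In the last step we used $k+k^2/4\le k(k+1)/2$ for $k\ge2$. This proves (11).

Summing (10) gives

$$W\bar x=r_N+\sum_{k=1}^Na_k(p_k-\rho\nu_k).$$

For every unit vector $e$, Lemma 2.4 and (11) now yield

$$W\big(\langle e,\bar x\rangle-\sigma_C(e)\big)\le\|r_N\|+W(\eta-\rho)\le W\eta+\frac c\rho(8D^2+2S).$$

Since $c/\rho=1/(8G)$, (8) follows from (2). $\square$

**Theorem 3.6.** *Assume (C1)–(C3), and let $\ell=\ell_C(\varepsilon/(4G))$.*

(i) *If $N\ge20D/\ell$, then Algorithm 3.1 returns an $\varepsilon$-solution $\hat x$. It makes $N+1$ projections onto $C$ and at most $204\,\Theta+6N$ evaluations of $A$.*

(ii) *Without knowing $\ell$, run Algorithm 3.1 for $N=1,2,4,\dots$ until*

$$G\|\bar x-\hat x\|\le5\varepsilon/6. \tag{12}$$

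*The last $\hat x$ is an $\varepsilon$-solution. In total there are at most $3+120D/\ell$ projections onto $C$ and $O\big(\Theta\log(2+D/\ell)+D/\ell\big)$ evaluations of $A$.*

*In both parts,*

- *$D/\ell\le2GD/\varepsilon$ for every $C$;*
- *$D/\ell\le D(4hG/\varepsilon)^{1/s}$ if $C$ is $(s,h)$-smooth;*
- *$D/\ell\le D\sqrt{2G/(r\varepsilon)}$ if a ball of radius $r$ rolls freely inside $C$.*

*Proof.* Put $\delta=\|\bar x-\hat x\|$. For every $N$, (7) and (C3) give

$$\operatorname{Gap}(\hat x)\le2D^2/W+G\delta=\varepsilon/6+G\delta. \tag{13}$$

Thus (12) certifies that $\hat x$ is an $\varepsilon$-solution.

Let $\eta=\varepsilon/(4G)$ and $N\ge20D/\ell$. Then

$$8\rho\eta=\frac{384D^2}{N(N+1)}\le\ell^2,$$

so Lemma 3.5 applies. Taking $y=\hat x$ in (7) gives $S\le4D^2+2WG\delta$. Substituting this into (8), we find

$$\delta\le\eta+\frac{2D^2}{GW}+\frac\delta2 .$$

Hence $G\delta\le\varepsilon/2+\varepsilon/3$, which is (12). Together with Lemma 3.3, this proves (i).

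In (ii), the last value $N=2^J$ is therefore at most $\max\{1,40D/\ell\}$. The number of projections is $\sum_{j=0}^J(2^j+1)\le3\cdot2^J$. The number of evaluations follows by summing Lemma 3.3 over the $J+1$ runs. The final three estimates come from Lemma 2.3. $\square$

**Corollary 3.7.** *In Theorem 3.6, suppose that $Ax\in\partial f(x)$ for all $x$, where $f:H\to\mathbb R$ is convex. Then the output also satisfies $f(\hat x)-\inf_Cf\le\varepsilon$. If $f$ is $G$-Lipschitz on $H$, one may take $L=0$ and $M=2G$.*

*Proof.* In the proof of Lemma 3.4, use $\langle Aw_t,w_t-y\rangle\ge f(w_t)-f(y)$ and Jensen's inequality. This gives $f(\bar x)-f(y)\le\varepsilon/6$ for $y\in C$. The subgradient inequality at $\hat x$ gives $f(\hat x)\le f(\bar x)+G\|\bar x-\hat x\|$. Now use (12). $\square$

Saddle point problems and games are posed on products, which have corners even when every factor is smooth. The algorithm handles them by keeping one half-space for each factor.

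**Corollary 3.8.** *Assume (C1)–(C3) with $C=C_1\times\dots\times C_m$ and $x_0^i\notin C_i$ for each $i$. Perform Step 1 in each factor separately, and let $Q_k$ be the product of the resulting half-spaces. Then parts (i) and (ii) of Theorem 3.6 hold with*

$$\ell=m^{1/4}\min_i\ell_{C_i}\Big(\frac{\varepsilon}{4G\sqrt m}\Big).$$

*If every factor is $(2,h)$-smooth, then $D/\ell\le2D\sqrt{hG/\varepsilon}$, independently of $m$.*

*Proof.* Lemmas 3.3 and 3.4 are unchanged. Let $\eta=\varepsilon/(4G)$ and $D_i=\sup_{y\in C_i}\|y-x_0^i\|$. Let $S_i$ be the contribution of the $i$th factor to $S$. Then $\sum D_i^2\le D^2$ and $\sum S_i=S$.

If $N\ge20D/\ell$, Lemma 3.5 applies to each factor with $\eta/\sqrt m$ in place of $\eta$. It gives

$$d(\bar x^i,C_i)\le\frac{\eta}{\sqrt m}+\frac{4D_i^2+S_i}{4GW}.$$

Taking the Euclidean norm over $i$ yields (8), and the proof of Theorem 3.6 applies. The last claim follows from Lemma 2.3(ii). $\square$

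We turn to lower bounds. An *$N$-projection algorithm* knows $A$ completely, together with $x_0,G,D,\varepsilon$ and the class from which $C$ is drawn. It may use randomness and any measurable computation. It learns about $C$ only by calling $P_C$ at no more than $N$ adaptively chosen points of $H$.

Such an algorithm *solves a class* if it returns an $\varepsilon$-solution with probability at least $1/2$ for each set in the class that satisfies (C1) and (C3).

**Lemma 3.9.** *Let $H$ be infinite-dimensional, $x_0\in H$ and $G,D>0$. There is a monotone affine operator $A$, with Lipschitz constant at most $G/D$, that has the following property. Let $s\in(1,2]$ and $0<R\le D/5$. If an $N$-projection algorithm solves the class of sums $K_{s,R}+Z$ with $Z$ convex, then*

$$\frac D{N+2}\le\frac{80\varepsilon}G+30\Big(\frac{8R^{s-1}\varepsilon}G\Big)^{1/s}. \tag{14}$$

*Proof.* Write $H=Y\times\mathbb R$ with $Y=E\times E\times E$, where $E$ is infinite-dimensional. Denote points by $x=(y,\tau)=(\xi,\xi',\zeta,\tau)$. By translation and scaling, we may assume that $D=5$, $G=8$ and $x_0=(0,0,0,-1)$. Then $R\le1$. Define

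$$Ax=(\zeta,\,-\zeta,\,\xi'-\xi,\,1).$$

The linear part of $A$ is skew and has norm $\sqrt2\le G/D$. With $n=N+2$, inequality (14) becomes

$$1/n\le2\varepsilon+6(R^{s-1}\varepsilon)^{1/s}. \tag{15}$$

*The sets.* Let $\kappa=1/(8n^2)$. Fix a subspace of $E$ of dimension $n+32n^2/\kappa^2$, and choose in it a uniformly random orthonormal system $e_1,\dots,e_n$. In $Y$ put

$$b_0=\frac{(0,e_1,0)}{\sqrt n},\qquad b_i=\frac{(e_i,e_{i+1},0)}{\sqrt2}\quad(1\le i<n),\qquad b_n=(e_n,0,0).$$

The vectors $b_1,\dots,b_n$ are orthonormal and orthogonal to $b_0$. With $B_Y$ the closed unit ball of $Y$, define

$$Z_j=\Big\{b_0+\sum_{i=1}^jt_ib_i+(0,0,\zeta):\ \sum_{i=1}^jt_i^2\le2,\ \|\zeta\|\le1\Big\},$$

$$C^{(k)}=K_{s,R}+\Big(\operatorname{conv}\bigcup_{j=1}^k\big(Z_j+(n-j)\kappa B_Y\big)\Big)\times\{0\},\qquad C=C^{(n)}.$$

These sets are convex and weakly compact. For $k<n$, the set $C^{(k)}$ depends only on $e_1,\dots,e_{k+1}$. Points of $C$ satisfy $\|y\|\le2+n\kappa+R<3.1$ and $0\le\tau\le2$. Hence (C1) and (C3) hold.

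*Each call reveals at most one new vector.* We may assume that the algorithm makes exactly $N$ calls. Fix its random seed, and consider the simulated run in which the $k$th call is answered by projection onto $C^{(k)}$. Let $x_1,\dots,x_N$ be the queried points and $x_{N+1}$ the output. Then $x_k$ depends only on $e_1,\dots,e_k$.

Let $\mathcal E$ be the event that $|\langle g,e_i\rangle|\le\frac\kappa2\|g\|$ in both of the following cases:

- $k\le N+1$, $\ g\in\operatorname{span}\{\xi_k,e_1,\dots,e_k\}$ and $i>k$;
- $k\le N$, $\ g\in\operatorname{span}\{\xi_k',e_1,\dots,e_{k+1}\}$ and $i>k+1$.

For each pair $(k,i)$ in either case, it suffices to test the unit vector of the span that is orthogonal to the listed $e_j$, if there is one. Given those $e_j$, the vector $e_i$ is uniform on the unit sphere of a subspace of dimension at least $32n^2/\kappa^2$. By Markov's inequality for the squared inner product, the test fails with probability at most $1/(8n^2)$. There are at most $2n^2$ tests, so $\Pr(\mathcal E)\ge3/4$.

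Assume $\mathcal E$. For $k\le N$, let $p=P_{C^{(k)}}x_k$ and $\theta=x_k-p$. Write $\theta_Y=(\theta_1,\theta_2,\theta_3)$ for the component of $\theta$ in $Y$.

The reflection of the first factor $E$ in $\operatorname{span}\{\xi_k,e_1,\dots,e_k\}$ preserves $C^{(k)}$ and fixes $x_k$. It therefore fixes $p$, so $\theta_1$ lies in this span. In the same way, $\theta_2\in\operatorname{span}\{\xi_k',e_1,\dots,e_{k+1}\}$. Consequently,

$$\sqrt2\,|\langle\theta_Y,b_i\rangle|\le\kappa\|\theta_Y\|\quad\text{for all }i>k.$$

For $j>k$ it follows that

$$\sigma_{Z_j}(\theta_Y)\le\sigma_{Z_k}(\theta_Y)+(j-k)\kappa\|\theta_Y\|.$$

This possible gain is offset by the smaller radius $(n-j)\kappa$. Hence $\sigma_C(\theta)=\sigma_{C^{(k)}}(\theta)=\langle\theta,p\rangle$. Since $p\in C$, we conclude that $p=P_Cx_k$. Thus, on $\mathcal E$, the simulated run is the actual run on $C$.

*The output is inaccurate.* Let $\xi^*=n^{-1/2}\sum_{i=1}^ne_i$. Taking $t_i=\sqrt{2/n}$ for $i<n$ and $t_n=\sqrt{1/n}$ shows that $(\xi^*,\xi^*,\zeta',0)\in C$ whenever $\|\zeta'\|\le1$. Using these points in the definition of the gap, we get

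$$\operatorname{Gap}(x)\ge\|\xi-\xi'\|+\tau\quad\text{for all }x\in C. \tag{16}$$

Suppose that $\mathcal E$ holds and that the output $x=x_{N+1}$ is an $\varepsilon$-solution. Then $\|\xi-\xi'\|\le\varepsilon$ and $\tau\le\varepsilon$. By Lemma 2.6,

$$d(y,Z_n)\le n\kappa+2(R^{s-1}\varepsilon)^{1/s}.$$

Also $|\langle e_n,\xi\rangle|\le\frac\kappa2\|\xi\|\le2\kappa$. Consider the linear functional

$$\Phi(y)=\Big\langle\sum_{i=1}^ne_i,\ \xi'-\xi\Big\rangle+\langle e_n,\xi\rangle .$$

It has norm at most $\sqrt{2n}$, vanishes at $b_1,\dots,b_n$, and equals $n^{-1/2}$ on $Z_n$. Therefore

$$n^{-1/2}\le\sqrt n\,\varepsilon+2\kappa+\sqrt{2n}\,\big(n\kappa+2(R^{s-1}\varepsilon)^{1/s}\big).$$

After division by $\sqrt n$, the terms containing $\kappa$ add up to at most $4n\kappa=1/(2n)$. This gives (15).

If (15) were false, the success probability averaged over $e_1,\dots,e_n$ would thus be at most $1/4$. It would then be at most $1/4$ for some fixed set of the class, a contradiction. $\square$

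**Theorem 3.10.** *Let $H$ be infinite-dimensional, let $A$ be the operator of Lemma 3.9, and put $\eta=\varepsilon/(4G)$. Every $N$-projection algorithm that solves the stated class obeys the stated bound.*

(i) *For the sets with $\ell_C(\eta)\ge\ell$, where $2\eta\le\ell\le\sqrt{2D\eta/5}$,*

$$N+2\ge\frac D{280\,\ell}.$$

(ii) *For all closed convex sets,*

$$N+2\ge\frac{GD}{140\,\varepsilon}.$$

(iii) *For the sets inside which a ball of radius $r\le D/5$ rolls freely,*

$$N+2\ge\frac1{165}\min\Big\{\frac{GD}\varepsilon,\ D\sqrt{\frac G{r\varepsilon}}\Big\}.$$

(iv) *For the $(s,h)$-smooth sets, where $s\in(1,2]$ and $h\ge45D^{1-s}$,*

$$N+2\ge\frac1{2240}\min\Big\{\frac{GD}\varepsilon,\ D\Big(\frac{hG}\varepsilon\Big)^{1/s}\Big\}.$$

*The same bounds hold for minimizing a fixed, known, $G$-Lipschitz convex function over $C$ to accuracy $\varepsilon$.*

*Proof.* The set $K_{2,R}$ is a ball of radius $R$. By Lemma 2.3(iv), such a ball rolls freely inside each set of Lemma 3.9 with $s=2$.

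For (i), take $s=2$ and $R=\ell^2/(2\eta)\le D/5$. Then $\ell_C(\eta)\ge\ell$ by Lemma 2.3(iii), and (14) gives $D/(N+2)\le320\eta+120\ell\le280\ell$.

Part (ii) is the case $\ell=2\eta$ when $\eta\le D/10$, and it is trivial otherwise. For (iii), take $s=2$ and $R=r$ in (14).

For (iv), choose $R$ with $R^{s-1}=9/h$. The assumption on $h$ gives $R\le D/5$. The sets are $(s,h)$-smooth by Lemmas 2.6 and 2.3(iv), and (14) gives the bound.

For minimization, take $f(x)=\|\xi-\xi'\|+\tau$ in the normalized setting. Its minimum over $C$ is $0$, so $f(x)-\min_Cf$ equals the right side of (16). The proof of Lemma 3.9 then applies unchanged. $\square$

**Remark 3.11.**

(i) By Lemma 2.3(i), the range in Theorem 3.10(i) covers all possible flatness lengths up to an absolute factor, provided that $\eta\le D/10$.

(ii) The lower bounds allow unlimited evaluations of $A$ and unlimited projections onto intersections of stored half-spaces. They therefore cover every variant of Algorithm 1.2 that accesses $C$ only through $P_C$, whatever its inertia, line search or anchoring.

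## 4 Examples

We apply the bounds to three kinds of constraint, assuming (C1)–(C3) in each. The examples are analytical; no numerical experiments are reported.

**Example 4.1.** Replace the $l_1$ constraint in [6, Example 4.1] by

$$C=\Big\{x\in\mathbb R^m:\sum_i|x_i|^s\le R^s\Big\},\qquad1<s<2.$$

In general, the projection onto this set is computed iteratively. By (4), Lemma 2.5 applies with $\Lambda=6m^{1-s/2}$ and $\gamma=R^{s-1}$. So $C$ is $(s,h)$-smooth with $h=6m^{1-s/2}R^{1-s}$, and $O(1+D(hG/\varepsilon)^{1/s})$ projections suffice.

The exponent $1/s$ is smaller than the exponent $2/(3s-2)$ of optimal gradient methods for functions with the same Hölder smoothness [17].

**Example 4.2.** Let $U$ be a bounded linear operator, and consider the game

$$\min_{x^1\in C_1}\max_{x^2\in C_2}\langle x^1,Ux^2\rangle,$$

where $C_1,C_2$ are ellipsoids with semi-axes in $[a,b]$. Here $Ax=(Ux^2,-U^*x^1)$, and $\operatorname{Gap}$ is the duality gap.

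Lemma 2.5, with $\Lambda=a^{-2}$ and $\gamma=2/b$, shows that both ellipsoids are $(2,b/(2a^2))$-smooth. Start outside each ellipsoid. By Corollary 3.8,

$$O\Big(1+\frac Da\sqrt{\frac{bG}\varepsilon}\Big)$$

projections onto each of them suffice. The standard extragradient bound is $O(\|U\|D^2/\varepsilon)$.

**Example 4.3.** Let $Z$ be any nonempty bounded closed convex set, and impose the constraint with a tolerance $r>0$:

$$C=\{x:d(x,Z)\le r\}.$$

One call of $P_Z$ determines $P_C$. By Lemma 2.3(iv), a ball of radius $r$ rolls freely inside $C$. Hence $O(1+D\sqrt{G/(r\varepsilon)})$ calls of $P_Z$ suffice, however irregular $Z$ may be.

## 5 Concluding remarks

Under (C1)–(C3), a monotone variational inequality can be solved with $O(1+D/\ell)$ projections, where $\ell$ is the flatness length of the feasible set at accuracy $\varepsilon/(4G)$. In infinite dimensions, for $G\le LD$, this order is optimal when the set is accessible only through its projection. We note three further points.

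(i) Compared with [2, 6], one half-space serves for a whole block of extragradient steps, and the stepsize search makes no projection onto $C$. The inertial step has a provable role: it selects the half-spaces that keep the averaged iterate nearly feasible.

(ii) For nonsmooth convex minimization, Theorem 3.10 shows that the $O(\varepsilon^{-1})$ projection count of [9] is optimal over general sets in infinite dimensions. Corollary 3.7 improves it to $O(\varepsilon^{-1/s})$ over $(s,h)$-smooth sets.

(iii) The upper bound uses monotonicity outside $C$ and concerns the dual gap of an averaged point. The fixed point constraints of [6] are not treated. We leave open the regime $G\gg LD$, the effect of strong convexity of $C$, and the removal of the logarithm in the evaluation count of Theorem 3.6(ii).
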